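\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\AC{\mathcal{A}}
\def\GC{\mathcal{G}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\ka{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ri}{\operatorname{ri}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Rainbow options with any number of colors: an explicit solution of the nonlinear Black-Scholes equation for sub-modular bundle payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We price rainbow options on any number of stocks when each volatility is bounded by a given constant and nothing is assumed about correlations. The payoffs are the sub-modular ones that let the holder buy one bundle of stocks from a given list, at a strike depending on the bundle. They include the best-of option, the call on the maximum and the multiple-strike option. For these payoffs we solve the nonlinear Black-Scholes (Barenblatt) equation explicitly. The solution is the Black-Scholes cost of the cheapest dominating portfolio of cash and one call per stock, and a worst market is driven by two Brownian motions. The same formula is the continuous time limit of hedge prices in the game against Nature, if returns are bounded in mean square over periods of two or more steps. In the symmetric interval model, where each return is bounded separately, the limiting prices lie between the values of the formula at volatilities $(2\sqrt2/3)\si$ and $\si$, whatever the number of stocks. For general bundle payoffs we find a geometric condition that is necessary and sufficient for the formula to give the limiting price at all points where the optimal strikes are positive.
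\end{abstract}

\section{Introduction}
\label{secintr}

In the game-theoretic approach of Kolokoltsov \cite{Ko98}, \cite{Ko11}, the price of an option on $J$ stocks is the least capital that covers the payoff against all admissible moves of Nature. It is obtained by iterating a nonlinear Bellman operator, and its continuous time limit is described by a nonlinear Black-Scholes equation. For $J=2$ and convex sub-modular payoffs, such as the call on the maximum, the operator becomes linear and the price is explicit. Already for $J=3$ this mechanism breaks down. Section 7 of \cite{Ko11} evaluates one step of the game and leaves the iteration open, since it is unclear whether sub-modularity survives. Our aim is to price the standard sub-modular options for arbitrary $J$.

We work with bundle payoffs, which give the right to buy one set of stocks from a list. Each such payoff is dominated by cash plus one call on every stock. Minimizing the Black-Scholes cost of this portfolio over the strikes gives a classical upper bound $U$. It is the best bound if only the terminal laws of the individual stocks are known. An investor who trades continuously and can keep changing the strikes should in general do better, and we give a bundle payoff for which this happens.

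Our main result is that for sub-modular bundle payoffs nothing can be gained in this way. The function $U$ solves the nonlinear Black-Scholes equation with bounded volatilities and unknown correlations in every dimension, and it is sub-modular at all maturities. It is also the limit of the hedge prices when the bound on returns applies to the mean square of two or more consecutive returns. For the symmetric interval model itself, $U$ determines the limiting price up to a common factor in the volatilities that lies in $[0.942,1]$, uniformly in $J$.

The reason is easiest to see for the best-of option. The optimal calls have a common strike, and the risk neutral probabilities $p^j$ of their exercise add up to one. To make the bound exact, Nature must arrange that exactly one call is exercised, and so must keep $\sum p^j=1$ at all times. With time $s$ to maturity, the martingale $p^j$ has volatility $I(p^j)/\sqrt s$, where $I$ is the Gaussian isoperimetric function. This does not depend on the volatility of the stock. Since $I$ is concave and symmetric, the numbers $I(p^j)$ are the sides of a closed plane polygon. Nature drives the stocks by the projections of a planar Brownian motion on these sides, and the sum of the $p^j$ stays constant. Sub-modularity reduces all the other constraints that arise to this one. In the interval model Nature has only signs at its disposal, and the loss is at most that of an equilateral triangle, which is $1/9$ of the variance.

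The method has its limits. It does not cover all convex sub-modular payoffs, and it uses constant volatility bounds. In the interval model with $J\ge3$ it gives a two-sided estimate rather than the exact price. We show that this price is in general strictly below $U$, and we do not claim that the factor $2\sqrt2/3$ is optimal.

The paper is arranged as follows. Section \ref{secgame} sets up the game and states the main theorems. Section \ref{secgeom} contains the geometry, which involves no finance. Sections \ref{seccalls} and \ref{secnature} construct the strategies of the investor and of Nature. Section \ref{seccont} treats continuous time. Section \ref{secbeyond} gives the exact criterion for general bundle payoffs, with examples on both sides.

Let us comment on earlier work. The nonlinear equation goes back to Avellaneda, Levy and Par\'as \cite{ALP} and Lyons \cite{Ly}. Its multi-asset version was studied by Romagnoli and Vargiolu \cite{RV}, who gave conditions for it to reduce to a linear equation, and by Gozzi and Vargiolu \cite{GV}. The one-step formulas for three colors are due to Hucki and Kolokoltsov \cite{HK}. Matsuda and Takemura \cite{MT} obtained closed forms for super-modular payoffs with any $J$ and for sub-modular payoffs with $J=2$, and they describe the sub-modular case with many assets as intractable; see also K\c{e}dra, Libman and Steblovskaya \cite{KLS}. We know of no earlier solution for options on the maximum that is valid for all $J$.

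The additive version of the interval model, with equal volatilities and the best-of payoff, is the problem of prediction with expert advice. Its limiting equation has been solved for three, four and five experts \cite{ABG}, \cite{BEZ}, \cite{CD5}. For six or more, Calder and Drenska \cite{CD6} proved that no fixed strategy based on ranks is optimal. Among the bounds of Kobzar, Kohn and Wang \cite{KKW} for general $J$ is a pair of solutions of heat equations whose variances have a ratio tending to $2$ as $J\to\infty$. The corresponding ratio in our multiplicative estimate is $9/8$.

The bound $U$ and its sharpness among all joint laws with given marginals are not new. They come from Lai and Robbins \cite{LR} for the maximum and from Meilijson and N\'adas \cite{MN} for general bundles; see also \cite{NST}, and \cite{Na} for options. What we add is that the bound is attained by a joint martingale with the prescribed volatilities. Constraints at intermediate dates usually do narrow such bounds, see Eckstein, Guo, Lim and Ob\l\'oj \cite{EGLO}. Several of our tools are borrowed. Martingales with volatility $I(p)/\sqrt s$ are familiar from Gaussian isoperimetry \cite{BM}. The polygon condition is the one under which Gaussian variables can have a constant sum \cite{WPY}. The link between sub-modularity and edge directions is standard in discrete convex analysis \cite{Mu}. Random walks that descend through the faces of a polytope are used in randomized rounding \cite{CVZ}, \cite{LM}.

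{\bf Notations.} Coordinates of vectors carry upper indices, $(x,y)$ is the scalar product, $e_j$ are the basis vectors and $\1_A=\sum_{j\in A}e_j$. We write $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum, and $\ri F$ for the relative interior of a polytope $F$. The standard normal density and distribution function are $\phi$ and $\Phi$, and
\[
I(p)=\phi(\Phi^{-1}(p)),\qquad I(0)=I(1)=0 .
\]

\section{Bundle options as a game against Nature}
\label{secgame}

All prices are discounted. Fix the maturity $T>0$, the volatility bounds $\si=(\si_1,\dots,\si_J)$ with $\si_j>0$, the initial prices $z\in(0,\infty)^J$ and an integer $\ell\ge1$. Divide $[0,T]$ into $n$ periods of length $\tau=T/n$, with $\si_j\sqrt\tau\le1/2$. Each period consists of $\ell$ trading steps. At step $k$ of a period the investor, who knows the past, chooses a portfolio $\ga\in\R^J$. Nature then multiplies the price $S^j$ by $1+\si_j\sqrt\tau\,\eta_j^k$, and the capital changes by $(\ga,\Delta S)$. The only restriction on Nature is that in each period
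\begin{equation}
\label{eqrule}
|\eta_j|^2=(\eta_j^1)^2+\dots+(\eta_j^\ell)^2\le1,\qquad j=1,\dots,J.
\end{equation}
The {\it hedge price} $H^n_\ell(T,z)$ of a payoff $f$ is the infimum of the initial capitals from which the investor can ensure a final capital of at least $f$ at the final prices. The case $\ell=1$ is the interval model of \cite{Ko11} with $d_j=1-\si_j\sqrt\tau$ and $u_j=1+\si_j\sqrt\tau$.

Let $\AC$ be a family of subsets of $\{1,\dots,J\}$ (bundles) that together contain every index, and let $K(A)$, $A\in\AC$, be real numbers (strikes). The corresponding {\it bundle payoff} is
\begin{equation}
\label{eqbundle}
f(z)=\max_{A\in\AC}\,[(\1_A,z)-K(A)],\qquad z\in\R^J.
\end{equation}
We call it {\it sub-modular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y\in(0,\infty)^J$. The three sub-modular options listed in \cite{Ko11},
\[
\max(z^1,\dots,z^J,K),\quad (\max_jz^j-K)^+,\quad \max(0,z^1-K_1,\dots,z^J-K_J),
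\]
are of this form. So is the sum of the $k$ best prices and, more generally, the value of the best independent set of a matroid without loops. In economic language, sub-modularity of \eqref{eqbundle} is the gross substitutes condition, see \cite{AM}, \cite{Mu}.

The Black-Scholes price of a call on stock $j$ with strike $a$, spot $x$ and time $s$ to maturity is
\[
C_j(s,x,a)=x\Phi(y+\si_j\sqrt s)-a\Phi(y),\qquad y=\frac{\log(x/a)-\si_j^2s/2}{\si_j\sqrt s},
\]
with $y=+\infty$ for $a\le0$ and $C_j(0,x,a)=(x-a)^+$. Let $P_j(s,x,a)=\Phi(y)=-\pa C_j/\pa a$ be the probability of exercise. Define
\begin{equation}
\label{eqU}
V_\la(s,z)=f(\la)+\sum_{j=1}^JC_j(s,z^j,\la^j),\qquad U_\si(s,z)=\min_{\la\in\R^J}V_\la(s,z).
\end{equation}
This is a convex minimization in $J$ variables. For the standard payoffs it reduces to one scalar equation, see Corollary \ref{corexamples}.

\begin{theorem}
\label{thgame}
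Let $f$ be a sub-modular bundle payoff on any number $J$ of stocks.

(i) For every $\ell\ge2$,
\[
\lim_{n\to\infty}H^n_\ell(T,z)=U_\si(T,z).
\]

(ii) In the interval model, with $\ka=2\sqrt2/3=0.9428\dots$,
\[
U_{\ka\si}(T,z)\le\liminf_{n\to\infty}H^n_1(T,z)\le\limsup_{n\to\infty}H^n_1(T,z)\le U_\si(T,z).
\]
\end{theorem}

The differential operator associated with the game is
\[
\GC_\ell V(s,z)=\frac12\max_{\eta_j\in\R^\ell,\ |\eta_j|\le1}\ \sum_{i,j=1}^J(\eta_i,\eta_j)\,\si_i\si_jz^iz^j\frac{\pa^2V}{\pa z^i\pa z^j}.
\]
For $\ell\ge J$ the maximum runs over all non-negative definite matrices with diagonal entries at most one. This is the Black-Scholes-Barenblatt operator for bounded volatilities and unknown correlations.

\begin{theorem}
\label{thcont}
Let $f$ be a sub-modular bundle payoff on any number $J$ of stocks.

(i) $U_\si(T,z)$ is the maximum of $\E f(S_T)$ over all continuous local martingales $S$ in $(0,\infty)^J$ with $S_0=z$ and $d\langle S^j\rangle_t\le\si_j^2(S^j_t)^2dt$ for all $j$.

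(ii) The maximum is attained by geometric Brownian motions
\[
dS^j_t=\si_jS^j_t\,(\theta_j(t),dW_t),
\]
where $W$ is a planar Brownian motion and the $\theta_j(t)$ are adapted unit vectors in $\R^2$.

(iii) For every $\ell\ge2$, the function $U_\si$ is a continuous viscosity solution of
\begin{equation}
\label{eqBSB}
\frac{\pa U}{\pa s}=\GC_\ell U,\qquad U(0,\cdot)=f,
\end{equation}
on $(0,\infty)\times(0,\infty)^J$. It is convex and sub-modular in $z$ for every $s$.
\end{theorem}

\section{Underlying geometry}
\label{secgeom}

We begin with a single linear constraint on the numbers $p^j$, and then pass to the polytopes generated by a general bundle payoff.

On $(0,1)$ we have $I'=-\Phi^{-1}$ and $I''=-1/I$. Thus $I$ is strictly concave, and $I(p)=I(1-p)$. Extend $I$ to $\R$ with period one. Then $I(x)=h(\|x\|)$, where $\|x\|$ is the distance to the nearest integer and $h(t)=I(\min(t,1/2))$. The function $h$ is non-decreasing and $h(t)/t$ is strictly decreasing. Since $\|x+y\|\le\|x\|+\|y\|$, it follows that
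\begin{equation}
\label{eqsubadd}
I(x+y)\le I(x)+I(y),
\end{equation}
with strict inequality if neither $x$ nor $y$ is an integer.

\begin{lemma}
\label{lempolygon}
Let $m\ge2$, and let $D$ be the set of $p\in(0,1)^m$ whose coordinates have an integer sum.

(i) There are unit vectors $\theta_j(p)\in\R^2$, locally Lipschitz in $p\in D$, such that $\sum_jI(p^j)\theta_j(p)=0$.

(ii) For each $p\in D$ there are signs $\om_j=\pm1$ such that
\[
\Big|\sum_j\om_jI(p^j)\Big|\le\frac13\sum_jI(p^j).
\]
\end{lemma}

\begin{proof}
Put $a_j=I(p^j)>0$. If $m=2$, then $a_1=a_2$, and opposite vectors or signs will do. Let $m\ge3$. As $I$ is even and periodic, \eqref{eqsubadd} gives
\begin{equation}
\label{eqpolygon}
a_i=I\Big(\sum_{j\ne i}p^j\Big)<\sum_{j\ne i}a_j,\qquad i=1,\dots,m.
\end{equation}

(i) We show by induction on $m$ that positive numbers, each less than the sum of the others, are the sides of a closed plane polygon depending on them in a locally Lipschitz way. For $m=3$ take the non-degenerate triangle with a fixed orientation and a fixed direction of the first side. For $m\ge4$ put $\Sigma=a_3+\dots+a_m$ and $M=\max(a_3,\dots,a_m)$. The intervals
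\[
(|a_1-a_2|,\,a_1+a_2)\quad\text{and}\quad(2M-\Sigma,\,\Sigma)
\]
are non-empty, and they intersect by \eqref{eqpolygon}. The midpoint $d$ of their intersection is a Lipschitz function of $a$. Both $(d,a_1,a_2)$ and $(d,a_3,\dots,a_m)$ satisfy the strict polygon inequalities. Construct the polygon for the second collection, and replace its side $d$ by the other two sides of the triangle $(d,a_1,a_2)$, erected to the left of it.

(ii) Normalize the sum of the $a_j$ to one, so that all $a_j<1/2$. It suffices to find a subset with sum in $[1/3,2/3]$. If some $a_j\ge1/3$, take it alone. Otherwise add the numbers one at a time until the sum first reaches $1/3$.
\end{proof}

Now let $f$ be any bundle payoff. Its subdifferential $\pa f(\la)$ is the convex hull of the vectors $\1_A$ for which the maximum in \eqref{eqbundle} is attained at $\la$. We call the polytopes $\pa f(\la)$ with $\la\in(0,\infty)^J$ the {\it cells} of $f$. For small $\ep>0$, the set $\pa f(\la+\ep\mu)$ is the face of $\pa f(\la)$ on which $(\mu,\cdot)$ is maximal. Hence faces of cells are cells. The Legendre transform $f^*(p)=\sup_x[(p,x)-f(x)]$ is affine on each cell:
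\begin{equation}
\label{eqaffine}
f^*(p)=(p,\la)-f(\la),\qquad p\in\pa f(\la).
\end{equation}

Let $L(F)$ be the linear space parallel to a cell $F$. We say that a point $p\in\ri F$ is {\it $\ell$-balanced} if there are unit vectors $\theta_1,\dots,\theta_J\in\R^\ell$ such that
\begin{equation}
\label{eqbalanced}
\big(I(p^1)\theta_1^k,\dots,I(p^J)\theta_J^k\big)\in L(F),\qquad k=1,\dots,\ell.
\end{equation}
In other words, $\ell$ sources of noise can move $p$ within $F$ so that each coordinate has volatility $I(p^j)$.

\begin{prop}
\label{propcells}
Let $F$ be a cell of a sub-modular bundle payoff.

(i) Every $p\in\ri F$ is $2$-balanced, and the vectors $\theta_j=\theta^F_j(p)$ can be chosen locally Lipschitz on $\ri F$.

(ii) For every $p\in\ri F$ there are signs $\om_j$ and numbers $\de_j\in[-1/3,1/3]$ such that the vector with coordinates $I(p^j)(\om_j-\de_j)$ belongs to $L(F)$.
\end{prop}

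\begin{proof}
An edge of $F$ is a cell, so it has the form $[\1_A,\1_B]=\pa f(\mu)$ with $\mu\in(0,\infty)^J$. For small $v$,
\[
f(\mu+v)=f(\mu)+\max\{(\1_A,v),(\1_B,v)\}.
\]
Suppose that $A\setminus B$ contains two indices $i\ne j$. Take $x=\mu+\ep(e_i-e_j)$ and $y=\mu-\ep(e_i-e_j)$. Then $f(x)+f(y)=2f(\mu)$, whereas $f(x\vee y)+f(x\wedge y)=2f(\mu)+2\ep$. This contradicts sub-modularity. The same applies to $B\setminus A$. Therefore, putting $e_0=0$, every edge of $F$ is parallel to some $e_i-e_j$ with $i,j\in\{0,\dots,J\}$.

Join $i$ and $j$ whenever this happens. Call the connected components of the resulting graph that do not contain $0$ {\it blocks}. The edges of a polytope span its direction space, so
\[
L(F)=\Big\{v:\ \sum_{j\in Q}v^j=0\ \text{for each block }Q\Big\}.
\]
For each block $Q$ the sum $\sum_{j\in Q}p^j$ is constant on $F$. It is an integer, as one sees at a vertex. If $Q=\{j\}$, then $I(p^j)=0$ on $F$. If $Q$ has at least two elements, none of its coordinates is constant on $F$, so they all lie in $(0,1)$ on $\ri F$. Apply Lemma \ref{lempolygon} to each block of the second kind, and for $j$ in such a block put
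\[
\de_j=\sum_{i\in Q}\om_iI(p^i)\Big/\sum_{i\in Q}I(p^i).
\]
For the remaining $j$ take $\theta_j=(1,0)$, $\om_j=1$ and $\de_j=0$.
\end{proof}

\section{Back to options: hedging by calls}
\label{seccalls}

In this section $f$ is any bundle payoff. Since the coefficients of $z$ in \eqref{eqbundle} are $0$ or $1$,
\begin{equation}
\label{eqdominate}
f(x)\le f(\la)+\sum_j(x^j-\la^j)^+=V_\la(0,x)
\end{equation}
for all $x,\la$. We first describe the best $\la$. For $v\ge0$ and $p\in[0,1]$ let
\[
g(v,p)=\Phi(\Phi^{-1}(p)+v).
\]

\begin{prop}
\label{propdual}
Let $s>0$ and $z\in(0,\infty)^J$. The minimum in \eqref{eqU} is attained at some $\la\in[0,\infty)^J$. A vector $\la$ is a minimizer if and only if
\begin{equation}
\label{eqopt}
p=\big(P_j(s,z^j,\la^j)\big)_{j=1}^J\in\pa f(\la).
\end{equation}
For a non-negative minimizer, this point $p$ lies in a cell, has positive coordinates, and attains the maximum in the dual formula
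\begin{equation}
\label{eqdual}
U_\si(s,z)=\max_{q\in[0,1]^J}\Big[\sum_jz^jg(\si_j\sqrt s,q^j)-f^*(q)\Big].
\end{equation}
Moreover, $U_\si(s,z)$ is continuous in $(\si,s,z)$ up to $s=0$, where it equals $f$. It is convex in $z$, and sub-modular in $z$ if $f$ is.
\end{prop}

\begin{proof}
Raising a negative $\la^j$ to zero lowers $C_j$ by $|\la^j|$ and raises $f$ by at most $|\la^j|$. On $[0,\infty)^J$ we have $f(\la)\ge\max_j\la^j-\max_AK(A)$. Hence a non-negative minimizer exists. The $C_j$ are convex and continuously differentiable in the strike, so \eqref{eqopt} is the condition for a minimum. Let $Z=\{j:\la^j=0\}$. Then $p^j=1$ on $Z$, so $p$ maximizes $(\1_Z,\cdot)$ over $\pa f(\la)$. Thus $p$ belongs to the cell $\pa f(\la+\ep\1_Z)$.

If $X$ is the lognormal terminal price of stock $j$, then $z^jg(\si_j\sqrt s,q^j)$ is the integral of $X$ over its upper tail of probability $q^j$. Therefore
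\[
z^jg(\si_j\sqrt s,q^j)\le C_j(s,z^j,\la^j)+\la^jq^j,
\]
with equality for $q^j=p^j$. Also $(q,\la)-f^*(q)\le f(\la)$, with equality for $q=p$ by \eqref{eqaffine}. This proves \eqref{eqdual}. For $s=0$ both \eqref{eqU} and \eqref{eqdual} give $f(z)$. Being both an infimum and a supremum of continuous functions, $U$ is continuous. Convexity in $z$ is clear from \eqref{eqdual}.

The last claim follows by the argument of Topkis \cite{To}. Each $C_j(s,x,a)$ is sub-modular in $(x,a)$, as an average of the functions $(cx-a)^+$ with $c>0$. So if $f$ is sub-modular and $\la,\mu$ are non-negative minimizers for $x,y$, then
\[
V_{\la\vee\mu}(s,x\vee y)+V_{\la\wedge\mu}(s,x\wedge y)\le V_\la(s,x)+V_\mu(s,y).\qedhere
\]
\end{proof}

Condition \eqref{eqopt} is checked at once in the following cases.

\begin{corollary}
\label{corexamples}
(i) For $f=\max(0,z^1-K_1,\dots,z^J-K_J)$ with $K_j\ge0$,
\[
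U_\si(T,z)=c+\sum_jC_j(T,z^j,K_j+c),
\]
where $c$ is the least non-negative number with $\sum_jP_j(T,z^j,K_j+c)\le1$. Equal strikes $K_j=K$ give the call on the maximum, and adding $K$ to its price gives the best of $J$ stocks and cash.

(ii) For the sum of the $k$ best prices, $1\le k<J$,
\[
U_\si(T,z)=kc+\sum_jC_j(T,z^j,c),\quad\text{where}\quad\sum_jP_j(T,z^j,c)=k.
\]
\end{corollary}

We now turn to the strategy of the investor. Let $V(s,x)$ be smooth, and suppose that a period starts at prices $x$ with time $s$ to maturity. At each of its $\ell$ steps let the investor hold $\ga=\nabla_xV(s,S)$, where $S$ is the current price vector. Apply Taylor's formula to each step and use \eqref{eqrule}. If the period ends at prices $x'$, the gain in capital is at least
\begin{equation}
\label{eqdelta}
V(s-\tau,x')-V(s,x)+\tau\Big(\frac{\pa V}{\pa s}-\GC_\ell V\Big)(s,x)-O(\tau^{3/2}).
\end{equation}
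The error is controlled by bounds on $x^ix^jV_{x^ix^j}$, $x^ix^jx^kV_{x^ix^jx^k}$, $x^iV_{sx^i}$ and $V_{ss}$.

The Hessian of $V_\la$ is diagonal and non-negative. So the one-dimensional Black-Scholes equation gives
\begin{equation}
\label{eqVsolves}
\frac{\pa V_\la}{\pa s}=\GC_\ell V_\la\qquad\text{for all }\ell\ge1.
\end{equation}
For $a>0$ we have $x^2\pa_x^2C_j=a\phi(y)/(\si_j\sqrt s)$, and further application of $x\pa_x$ or $\pa_s$ only produces polynomial factors in $y$. For $a=0$ the function $C_j$ is linear. Hence, for any $s_0>0$, the error in \eqref{eqdelta} for $V_\la$ is uniform over $s\in[s_0,T+s_0]$, all $x$, and bounded sets of $\la\in[0,\infty)^J$.

Let the investor follow $V_\la(s+s_0,x)$ up to maturity, and note that $V_\la(s_0,\cdot)\ge V_\la(0,\cdot)\ge f$. Summing \eqref{eqdelta} gives the following bound. Its second part is obtained by letting $n\to\infty$ and then $s_0\to0$.

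\begin{prop}
\label{propupper}
For any bundle payoff and any $\ell\ge1$, the capital
\[
V_\la(s+s_0,x)+O(\sqrt\tau)
\]
is enough for a hedge that starts at prices $x$ at the beginning of a period, with time $s\le T$ to maturity. For fixed $s_0>0$, the error is uniform in $s$, $x$ and bounded $\la\in[0,\infty)^J$. In particular,
\[
\limsup_{n\to\infty}H^n_\ell(T,z)\le U_\si(T,z).
\]
\end{prop}

\section{The strategy of Nature}
\label{secnature}

Nature will move the prices together with an auxiliary point $p$, which plays the role of the vector of exercise probabilities and is confined to one cell. The following statement covers both parts of Theorem \ref{thgame}.

\begin{prop}
\label{proplower}
Let $f$ be a bundle payoff, $\ell\ge1$ and $\ka\in(0,1]$. Let $p_0$ be the point \eqref{eqopt} for $U_{\ka\si}(T,z)$, let $F_0$ be a cell with $p_0\in\ri F_0$, and put $N=\{j:p_0^j<1\}$. Suppose that for every face $F$ of $F_0$, and every $p\in\ri F$ with $0<p^j<1$ for $j\in N$, there are vectors $\eta_j,b_j\in\R^\ell$ such that
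\begin{equation}
\label{eqcond}
|\eta_j|\le1,\qquad\frac2\ka(\eta_j,b_j)-|b_j|^2\ge1,\qquad\big(I(p^j)b_j^k\big)_{j=1}^J\in L(F)
\end{equation}
for all $j$ and $k$. Then $\liminf_{n\to\infty}H^n_\ell(T,z)\ge U_{\ka\si}(T,z)$.
\end{prop}

\begin{proof}
Note that \eqref{eqcond} implies $|b_j|\le2/\ka$, and that the coordinates outside $N$ equal one throughout $F_0$. Fix $s_0\in(0,T/2)$ and $R>\max_{j\in N}|\Phi^{-1}(p_0^j)|$. Constants in the terms $O(\cdot)$ may depend on $s_0$ and $R$, but not on $n$.

{\it Step 1: construction.} Let $s_m=T-m\tau$. We define the prices $S_m$ and points $p_m\in F_0$ after $m$ periods, starting from $S_0=z$ and $p_0$. Let $\nu$ be the first $m$ such that $s_m\le2s_0$ or $|\Phi^{-1}(p_m^j)|\ge R$ for some $j\in N$. From period $\nu$ on, Nature keeps the prices constant.

Let $m<\nu$, and put $r=(2/\ka)\sqrt{J\ell\tau/s_0}$. Consider the smallest face of $F_0$ containing $p_m$. If the point is within distance $r$ of the relative boundary of this face, replace it by a nearest boundary point. Repeat as long as possible. The result is a point $q_m\in\ri F$, for some face $F$, at distance more than $r$ from the relative boundary of $F$.

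Choose $\eta_j,b_j$ satisfying \eqref{eqcond} at $q_m$. Toss $\ell$ independent fair coins $\xi^k=\pm1$, one at each step. At step $k$ Nature plays $\eta_j^k\xi^k$, which respects \eqref{eqrule}. At the end of the period put
\[
p_{m+1}^j=q_m^j+\sqrt{\tau/s_m}\;I(q_m^j)\,(b_j,\xi).
\]
This displacement lies in $L(F)$ and has length at most $r$, so $p_{m+1}\in F$.

Each replacement lowers the dimension of the current face, and no move raises it. So there are at most $J$ replacements in the whole game, and on every path
\begin{equation}
\label{eqsnap}
\sum_{m<\nu}|q_m-p_m|\le Jr=O(\sqrt\tau).
\end{equation}
For large $n$, all the points used therefore satisfy $|\Phi^{-1}(p^j)|\le R+1$ for $j\in N$, and $s_\nu\ge s_0$. In particular the hypothesis does apply at $q_m$. The functions of $(s,p^j)$ appearing below are smooth on this compact range.

The prices form a martingale on a finite probability space, and $\E(S^j_m)^2\le(z^j)^2e^{\si_j^2T}$. The capital under any strategy is a martingale as well. Hence
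\[
H^n_\ell(T,z)\ge\E f(S_\nu)\ge\E(S_\nu,p_\nu)-\E f^*(p_\nu).
\]
By \eqref{eqsnap}, $\E p_\nu=p_0+O(\sqrt\tau)$. Since $f^*$ is affine on $F_0$, we obtain
\begin{equation}
\label{eqlow1}
H^n_\ell(T,z)\ge\sum_j\E(S_\nu^jp_\nu^j)-f^*(p_0)-O(\sqrt\tau).
\end{equation}
For $j\notin N$ the term in the sum equals $z^j=z^jg(\ka\si_j\sqrt T,1)$.

{\it Step 2: one stock at a time.} Fix $j\in N$ and omit it from the notation. Put
\[
G(s,p)=g(\ka\si\sqrt s,p),\qquad a=\frac{I(p)}{\sqrt s},\qquad w=\frac{\ka\si}{\sqrt s}\,\phi\big(\Phi^{-1}(p)+\ka\si\sqrt s\big)>0.
\]
Direct differentiation gives
\[
G_s=\frac w2,\qquad\si aG_p=\frac w\ka,\qquad a^2G_{pp}=-w.
\]
The ratio $S_{m+1}/S_m$ equals $1+\si\sqrt\tau(\eta,\xi)$ plus terms of order $\tau$ that are products of at least two different coins, and these have mean zero. Let $\E_m$ denote expectation given the first $m$ periods. For $m<\nu$, Taylor's formula at $(s_m,q_m)$ yields
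\begin{align*}
\E_m\Big[\frac{S_{m+1}}{S_m}G(s_{m+1},p_{m+1})\Big]
&=G+\tau\Big[-G_s+\frac12a^2|b|^2G_{pp}+\si a(\eta,b)G_p\Big]+O(\tau^{3/2})\\
&=G+\frac{\tau w}2\Big[\frac2\ka(\eta,b)-|b|^2-1\Big]+O(\tau^{3/2}).
\end{align*}
The last bracket is non-negative by \eqref{eqcond}. Multiply by $S_m$ and sum over $m<\nu$. By \eqref{eqsnap}, the replacements cost at most $O(\sqrt\tau)\,\E\max_mS_m$, which is $O(\sqrt\tau)$ by Doob's inequality. Thus
\[
\E[S_\nu G(s_\nu,p_\nu)]\ge zG(T,p_0)-O(\sqrt\tau).
\]
Since $0\le G(s,p)-p\le\min(1,\si\sqrt s)$, the Cauchy-Schwarz inequality gives
\begin{equation}
\label{eqlow2}
\E(S_\nu p_\nu)\ge zG(T,p_0)-z\si\sqrt{2s_0}-ze^{\si^2T/2}\,\P(s_\nu>2s_0)^{1/2}-O(\sqrt\tau).
\end{equation}

{\it Step 3: early stopping is unlikely.} The function $\psi(p)=1+(\Phi^{-1}(p))^2$ satisfies $I^2\psi''=2\psi$. Hence, with $\Lambda=4/(\ka^2s_0)$, for $j\in N$ and $m<\nu$ we have
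\[
\E_m\psi(p^j_{m+1})\le(1+\Lambda\tau)\psi(q_m^j)+O(\tau^{3/2}).
\]
Together with \eqref{eqsnap} this gives $\E\psi(p_\nu^j)\le e^{\Lambda T}\psi(p_0^j)+O(\sqrt\tau)$. If $s_\nu>2s_0$, then $\psi(p^j_\nu)>R^2$ for some $j\in N$. Therefore
\[
\limsup_{n\to\infty}\P(s_\nu>2s_0)\le R^{-2}e^{\Lambda T}\sum_{j\in N}\psi(p_0^j).
\]
Insert \eqref{eqlow2} into \eqref{eqlow1}, and let $n\to\infty$, then $R\to\infty$, and then $s_0\to0$. The resulting lower bound is
\[
\sum_jz^jg(\ka\si_j\sqrt T,p_0^j)-f^*(p_0),
\]
which equals $U_{\ka\si}(T,z)$ by Proposition \ref{propdual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thgame}]
The upper bounds are given by Proposition \ref{propupper}. For $\ell\ge2$, condition \eqref{eqcond} holds with $\ka=1$ and $\eta_j=b_j=\theta_j\in\R^2\subset\R^\ell$, by Proposition \ref{propcells}(i). For $\ell=1$ use Proposition \ref{propcells}(ii), and take $\eta_j=\om_j$ and $b_j=(\om_j-\de_j)/\ka$. Then
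\[
\frac2\ka\eta_jb_j-b_j^2=\frac{1-\de_j^2}{\ka^2}\ge\frac8{9\ka^2},
\]
and the right hand side equals one for $\ka=2\sqrt2/3$.
\end{proof}

\begin{remark}
For $J\le2$ the blocks have at most two elements, so $\de_j=0$ and one can take $\ka=1$ also for $\ell=1$. Thus $U_\si$ extends the two-color prices of \cite{Ko11} for these payoffs.
\end{remark}

\begin{remark}
The hedge price increases with the set of moves allowed to Nature, and $U_\si$ is continuous in $\si$. So Theorem \ref{thgame}(ii) remains true for intervals with endpoints $1\pm\si_j\sqrt\tau+o(\sqrt\tau)$. This covers a non-zero interest rate as in \cite{Ko11}, once the strikes $K(A)$ are discounted.
\end{remark}

As an illustration, take the best-of option on $J\ge2$ stocks with a common initial price $x$ and a common volatility $\si$. Then
\[
U_\si=Jx\,\Phi\big(\si\sqrt T+\Phi^{-1}(1/J)\big).
\]
For $x=100$ and $\si\sqrt T=0.2$, the limiting prices in the interval model lie in $[121.2,\,122.7]$ for $J=3$, and in $[137.1,\,139.8]$ for $J=10$.

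\section{Continuous time}
\label{seccont}

Here we prove Theorem \ref{thcont}. Let $\la\in[0,\infty)^J$ be a minimizer at $(T,z)$ and $p_0$ the point \eqref{eqopt}. Let $F_0$ be the smallest face of $\pa f(\la)$ containing $p_0$. By the proof of Proposition \ref{propdual}, it is a cell.

For any $S$ as in part (i), It\^o's formula shows that $V_\la(T-t,S_t)$ is a local supermartingale. It is bounded below, so \eqref{eqdominate} gives $\E f(S_T)\le V_\la(T,z)=U_\si(T,z)$.

To construct the worst market, solve
\begin{equation}
\label{eqsde}
dp_t^j=\frac{I(p_t^j)}{\sqrt{T-t}}\,\big(\theta_j^F(p_t),dW_t\big),\qquad j=1,\dots,J,
\end{equation}
starting from $p_0$ with $F=F_0$. By Proposition \ref{propcells}(i), the coefficients are locally Lipschitz on $\ri F$ and tangent to $F$. So there is a strong solution up to time $T$ or up to the time at which it leaves all compact subsets of $\ri F$. Being a bounded martingale, the solution has a limit at that time. If the time is less than $T$, the limit lies in the relative interior of a smaller face, and we continue with that face as $F$. There are at most $J$ such changes. We obtain a continuous process $p_t\in F_0$, $t<T$, and adapted unit vectors $\theta_j(t)$.

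By L\'evy's theorem each $B_t^j=\int_0^t(\theta_j(u),dW_u)$ is a Brownian motion in the filtration of $W$. Put
\[
S_t^j=z^j\exp\{\si_jB_t^j-\si_j^2t/2\}.
\]
If $p_0^j<1$, then It\^o's formula and \eqref{eqsde} give
\[
d\big[\sqrt{T-t}\;\Phi^{-1}(p_t^j)\big]=dB_t^j
\]
as long as $0<p^j_t<1$. Consequently $p^j$ reaches neither $0$ nor $1$ before time $T$, and
\[
p_t^j=\Phi\Big(\frac{\sqrt T\,\Phi^{-1}(p_0^j)+B_t^j}{\sqrt{T-t}}\Big)=P_j(T-t,S_t^j,\la^j).
\]
If $p_0^j=1$, then $\la^j=0$, and both $p^j_t$ and $P_j(T-t,S_t^j,\la^j)$ are identically one.

Since $p_t\in F_0\subset\pa f(\la)$, condition \eqref{eqopt} shows that the initial strikes remain optimal along the whole path:
\begin{equation}
\label{eqstatic}
U_\si(T-t,S_t)=V_\la(T-t,S_t).
\end{equation}
By continuity this also holds at $t=T$. The right hand side is a martingale, being a constant plus a sum of Black-Scholes call prices. Hence $\E f(S_T)=U_\si(T,z)$, which proves (i) and (ii).

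It remains to check \eqref{eqBSB} at an arbitrary point $(T,z)$, since the other claims in (iii) are part of Proposition \ref{propdual}. If a smooth function $\psi$ touches $U_\si$ from below at $(T,z)$, it also touches $V_\la$ from below there. Then \eqref{eqVsolves} gives $\psi_s\ge\GC_\ell\psi$.

Now let $\psi$ touch $U_\si$ from above, and suppose that $\psi_s>\GC_\ell\psi$ at $(T,z)$. Then $\psi_s>\GC_2\psi$ in a neighborhood of this point. Let $\zeta>0$ be the time at which $(T-t,S_t)$ leaves a small ball around it. By \eqref{eqstatic} and It\^o's formula,
\[
U_\si(T,z)=\E U_\si(T-\zeta,S_\zeta)\le\E\psi(T-\zeta,S_\zeta)<\psi(T,z),
\]
which is a contradiction. Theorem \ref{thcont} is proved.

\section{General bundle payoffs}
\label{secbeyond}

Sub-modularity was needed for the price formula only to balance the points of the cells. We now show that balancing is also necessary. Call a pair $(T,z)$ {\it regular} if the minimum in \eqref{eqU} is attained at some $\la\in(0,\infty)^J$.

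\begin{theorem}
\label{thcriterion}
Let $f$ be any bundle payoff and $\ell\ge1$. The following are equivalent.

(a) $H^n_\ell(T,z)\to U_\si(T,z)$ at all regular pairs $(T,z)$.

(b) For every cell $F$, all points of $\ri F\cap(0,1)^J$ are $\ell$-balanced.

More precisely, suppose that $\la\in(0,\infty)^J$ is a minimizer at $(T,z)$, and that the point \eqref{eqopt} lies in $\ri\pa f(\la)$ and is not $\ell$-balanced. Then
\begin{equation}
\label{eqstrict}
\limsup_{n\to\infty}H^n_\ell(T,z)<U_\si(T,z).
\end{equation}
\end{theorem}

\begin{proof}
At a regular pair the point \eqref{eqopt} belongs to $(0,1)^J$. So (b) implies (a), by Propositions \ref{propupper} and \ref{proplower} with $\ka=1$ and $\eta_j=b_j=\theta_j$. Conversely, given a cell $F=\pa f(\la)$ and $p\in\ri F\cap(0,1)^J$, one can choose $z$ so that $P_j(T,z^j,\la^j)=p^j$ for all $j$. It therefore suffices to prove \eqref{eqstrict}.

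Put $L=L(\pa f(\la))$. For small $\mu\in L^\perp$ we have $f(\la+\mu)=f(\la)+(p,\mu)$. Thus $V_{\la+\mu}(s,x)$ is smooth in $(s,x,\mu)$, with a positive definite Hessian in $\mu$, and $\mu=0$ is a critical point at $(T,z)$. The implicit function theorem gives a smooth local minimizer $\mu(s,x)\in L^\perp$. Define
\[
\tilde U(s,x)=V_{\la+\mu(s,x)}(s,x),
\]
so that $\tilde U(T,z)=U_\si(T,z)$.

At $(T,z)$ put
\[
w_j=\si_j^2(z^j)^2\pa_x^2C_j=\si_j\la^jI(p^j)/\sqrt T>0 .
\]
Then $\tilde U_s=\frac12\sum_jw_j$. Since $C_j$ is homogeneous of degree one in $(x,a)$, we have $\pa_x\pa_aC_j=-(x/a)\pa_x^2C_j$ and $\pa_a^2C_j=(x/a)^2\pa_x^2C_j$. Hence, for $v\in\R^J$,
\[
\sum_{i,j}v^iv^j\si_i\si_jz^iz^j\frac{\pa^2\tilde U}{\pa x^i\pa x^j}
=\min_{\mu\in L^\perp}\sum_jw_j\Big(v^j-\frac{\mu^j}{\si_j\la^j}\Big)^2\le\sum_jw_j(v^j)^2.
\]
Equality holds exactly when $\mu=0$ is the minimizer, that is, when $(I(p^j)v^j)_j\in L$. Apply this to $v^j=\eta_j^k$ and sum over $k$. We find that $\GC_\ell\tilde U\le\tilde U_s$ at $(T,z)$, and that equality would make $p$ $\ell$-balanced. So $\tilde U_s>\GC_\ell\tilde U$ on a small closed ball $D$ centered at $(T,z)$, on which $s$, $x$ and $\la+\mu(s,x)$ are positive.

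Let $D'$ be the concentric ball of half the radius, and let $\chi$ be a smooth function vanishing outside $D'$, with $\chi(T,z)=1$. For small $\ep>0$, the function $Y=\tilde U-\ep\chi$ still satisfies $Y_s\ge\GC_\ell Y$ on $D$. Let the investor start with the capital $U_\si(T,z)-\ep$ and follow $Y$, as in \eqref{eqdelta}, until the first end of a period at which $(s,S)\notin D'$. For large $n$ this happens before maturity and within $D$. At that moment the capital is at least
\[
Y(s,S)-O(\sqrt\tau)=V_{\la'}(s,S)-O(\sqrt\tau),\qquad\la'=\la+\mu(s,S).
\]
From then on the investor uses the hedge of Proposition \ref{propupper} with the strikes $\la'$. This requires an additional capital of at most $cs_0+O(\sqrt\tau)$, with $c$ independent of $s_0$. Letting $n\to\infty$ and then $s_0\to0$ gives $\limsup H^n_\ell\le U_\si(T,z)-\ep$.
\end{proof}

In particular, the restriction $\ell\ge2$ in Theorem \ref{thgame}(i) cannot be removed.

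\begin{corollary}
For $f=\max(z^1,\dots,z^J)$ with $J\ge3$, inequality \eqref{eqstrict} holds in the interval model for every $T$ and almost every $z$.
\end{corollary}

\begin{proof}
Here $\la=(c,\dots,c)$, and $z\mapsto(c,p)$ is a diffeomorphism onto the product of $(0,\infty)$ and the open probability simplex. A point $p$ is $1$-balanced only if $\sum\om_jI(p^j)=0$ for some signs. Two of the signs coincide, say $\om_i=\om_k$. The sum is then strictly convex or strictly concave in the direction $e_i-e_k$, so it vanishes only on a null set.
\end{proof}

Nor can sub-modularity be simply omitted. Take seven stocks, numbered $0,\dots,6$ for convenience, with zero strikes and the four bundles
\[
\{0,4,5,6\},\quad\{1,4\},\quad\{2,5\},\quad\{3,6\}.
\]
The tetrahedron spanned by their indicator vectors is the cell at $\la=(1,3,3,3,1,1,1)$. Its direction space is given by $v^0+v^1+v^2+v^3=0$ and $v^{k+3}=v^0+v^k$ for $k=1,2,3$. On this space
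\[
(v^4)^2+(v^5)^2+(v^6)^2=(v^0)^2+(v^1)^2+(v^2)^2+(v^3)^2 .
\]
If the center of the tetrahedron were $\ell$-balanced, we would get $3I(1/2)^2=4I(1/4)^2$. These numbers are approximately $0.477$ and $0.404$. So for this option there are initial prices at which \eqref{eqstrict} holds for every $\ell$.

On the other hand, the criterion is met by some natural payoffs that are not sub-modular. Suppose that the stocks are ordered, and that the holder must respect quotas on groups of consecutive stocks. For instance, forbidding the purchase of two neighbors among three stocks leads to $\max(z^1+z^3,z^2)$.

\begin{prop}
Let $f$ be a bundle payoff with additive strikes $K(A)=\sum_{j\in A}K_j$, where $\AC$ consists of all sets satisfying given integer lower and upper bounds on the numbers $|A\cap\{a+1,\dots,b\}|$, $0\le a<b\le J$. Then $H^n_\ell(T,z)\to U_\si(T,z)$ for all $\ell\ge J$ and all $(T,z)$.
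\end{prop}

\begin{proof}
The periodic function $I^2$ is even and continuously differentiable, and $(I^2)''=2(\Phi^{-1})^2-2$ on $(0,1)$. The function $(\Phi^{-1})^2$ is convex and integrable. For any such function $u$ and any integer $k\ge1$ we have $\int_0^1u(x)\cos(2\pi kx)\,dx\ge0$. Indeed, after rescaling one period of the cosine to $[0,1]$, this follows from
\[
u(t)-u(1/2-t)-u(1/2+t)+u(1-t)\ge0,\qquad0<t<1/4.
\]
Integrating by parts twice and using $I(0)=0$, we get
\[
I(x)^2=\sum_{k\ge1}c_k(1-\cos2\pi kx),\qquad c_k\ge0,\quad\sum c_k<\infty.
\]
So the periodic curve $\Psi(x)=(\sqrt{c_k/2}\,e^{2\pi ikx})_{k\ge1}$, viewed in a real Hilbert space, satisfies $|\Psi(x)-\Psi(y)|=I(x-y)$.

Interval matrices are totally unimodular \cite{Sch}. Therefore the convex hull of the $\1_A$ is cut out of the unit cube by the given bounds on the sums $p^{a+1}+\dots+p^b$. As the strikes are additive, each cell $F$ is a face of this polytope. Let $p\in\ri F$, and put $x_0=0$ and $x_j=p^1+\dots+p^j$. The space $L(F)$ is defined by equations $v^{a+1}+\dots+v^b=0$, one for each constraint that is tight at $p$, including those of the cube. For each of them $x_b-x_a$ is an integer, so $\Psi(x_a)=\Psi(x_b)$.

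The vectors $\Psi(x_j)-\Psi(x_{j-1})$ have lengths $I(p^j)$, span at most $J$ dimensions, and satisfy the equations of $L(F)$. Thus $p$ is $J$-balanced. Propositions \ref{propupper} and \ref{proplower} complete the proof.
\end{proof}

\end{document}
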